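# Order-Based Cost Optimization in Assemble-to-Order Systems with a Common Deterministic Lead Time: Nonconvexity, NP-Hardness, and a Randomized Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bolandnazar, Huh, McCormick and Murota showed by a two-item example that the cost function in Lu and Song's assemble-to-order (ATO) model need not be L$^\natural$-convex, and they minimized it with pseudopolynomially many evaluations. We go further in the same setting: Poisson orders, base-stock control, first-come, first-served allocation, and one deterministic lead time. All rates and costs are positive. We show that L$^\natural$-convexity fails for all long lead times whenever two order types share an item, that it holds otherwise, and that local minima can be arbitrarily bad. We then prove that, with data written in binary, minimizing the ATO cost is NP-hard, even with identical holding costs, identical backorder costs, and at most two items per order. Finally, we give a fully polynomial randomized approximation scheme for any explicitly listed family of order types.

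**Key words:** inventory/production: stochastic, assemble-to-order; optimization: discrete convexity, submodularity, computational complexity, approximation schemes.

## 1 Introduction

In the ATO system of Lu and Song (2005) there is a set $\mathcal I=\{1,\dots,m\}$ of *items*, and there are $n$ distinct nonempty *order types* $K\subseteq\mathcal I$ that together cover $\mathcal I$. Orders of the different types form independent Poisson processes with rates $\lambda^K$. A type-$K$ order needs one unit of each $i\in K$. We write $\lambda_i=\sum_{K\ni i}\lambda^K$ and $\Lambda=\sum_K\lambda^K$. As in Bolandnazar et al. (2015), every item has the same deterministic lead time $L$.

Item $i$ is replenished under a base-stock level $s_i\in\mathbb Z_+$. Units are committed to orders first-come, first-served (FCFS), even when the order must still wait for another item. With holding cost rates $h_i$, backorder cost rates $b^K$, and $\tilde b^K=b^K+\sum_{i\in K}h_i$, the problem is to minimize

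$$C(\boldsymbol s)=\sum_i h_is_i+\sum_K\tilde b^K\,\mathsf E[B^K(\boldsymbol s)],\tag{1}$$

where $B^K(\boldsymbol s)$ is the steady-state number of type-$K$ backorders. Throughout, $L$ and all rates and costs are positive. The actual expected cost per unit time is $G(\boldsymbol s)=C(\boldsymbol s)-L\sum_ih_i\lambda_i$, and we denote its minimum by $G^*$. An approximation ratio for $G$ implies the same ratio for $C$.

Lu and Song proved that $C$ is lattice submodular and coordinate-wise convex. They also claimed that it is *L$^\natural$-convex* (see Murota (2003)), that is,

$$C(\boldsymbol s')+C(\boldsymbol s'')\ge C\Big(\Big\lceil\frac{\boldsymbol s'+\boldsymbol s''}2\Big\rceil\Big)+C\Big(\Big\lfloor\frac{\boldsymbol s'+\boldsymbol s''}2\Big\rfloor\Big)\tag{2}$$

for all $\boldsymbol s',\boldsymbol s''$. Bolandnazar et al. (2015, 2019) refuted (2) in a system with order types $\{1,2\}$ and $\{1\}$, and Bolandnazar (2013) also ruled out the weaker property of D-convexity. The 2015 report minimizes $C$ by submodular function minimization (SFM), using pseudopolynomially many exact evaluations. It also proves an exponential lower bound for submodular, coordinate-wise convex functions given by an oracle. That bound does not decide the complexity of (1) itself.

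For FCFS systems, van Jaarsveld and Scheller-Wolf (2015) give a stochastic programming algorithm whose computed optimality gaps are small. In one-period ATO models with optimized allocation, Zipkin (2016) and Doğru et al. (2017) prove discrete convexity properties for special product structures, and DeValve et al. (2020) obtain a 1.8-approximation. We know of no earlier hardness result or polynomial approximation scheme for (1).

This note determines how far the failure of convexity goes and what can still be computed. Section 2 identifies the product structures for which (2) holds at every lead time, and exhibits arbitrarily bad local minima. Section 3 proves that minimizing (1) is NP-hard, so that no substitute for L$^\natural$-convexity can yield an exact polynomial algorithm unless P = NP. Section 4 gives a randomized algorithm that comes within a factor $1+\varepsilon$ of $G^*$ in time polynomial in $1/\varepsilon$ and the binary input length. Section 5 discusses the limits of these results.

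## 2 Further Counterexamples

We first rewrite the cost by the standard device of tracking individual units (Axsäter (1990), Zhao and Simchi-Levi (2006)). Look backward in time from an arriving order. Let $N_i(t)$ count the earlier demands for item $i$ in the last $t$ time units, and put $T_i=T_i(s_i)=\min\{t\ge0:N_i(t)\ge s_i\}$. The order receives the unit of $i$ that was requested from the supplier $T_i$ time units ago. A type-$K$ order therefore waits $L-\tau_K$, where

$$\tau_K=\min\{L,\ \min_{i\in K}T_i\}.$$

Little's law gives $\mathsf E B^K=\lambda^K\mathsf E(L-\tau_K)$. Since $s_i=\lambda_i\mathsf ET_i$,

$$G(\boldsymbol s)=\sum_K\lambda^K\,\mathsf E\Big[b^K(L-\tau_K)+\sum_{i\in K}h_i(T_i-\tau_K)\Big].\tag{3}$$

Every term in (3) is nonnegative.

Suppose that every type containing $j$ also contains $i$. Then $X=N_j(T_i)$ has the distribution $\mathrm{Bin}(s_i,\lambda_j/\lambda_i)$, and

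$$\lambda_j\mathsf E(T_j-T_i)^+=\mathsf E(s_j-X)^+,\qquad \lambda_j\mathsf E(T_i-T_j)^+=\mathsf E(X-s_j)^+.\tag{4}$$

The first identity is the strong Markov property at $T_i$, and the second follows by subtracting means. For any item $j$, both also hold with $L$ in place of $T_i$ and $X=N_j(L)$.

**Theorem 2.1.** *(a) Fix the order types, rates and costs. If the order types are pairwise disjoint, then $C$ is L$^\natural$-convex for every $L$. Otherwise $C$ fails to be L$^\natural$-convex for every sufficiently large $L$.*

*(b) For every integer $r\ge2$ and every $\rho>1$ there is a two-item instance in which $\boldsymbol 0$ is the unique minimizer of $G$ on $\{0,\dots,r\}^2$, but $G(\boldsymbol 0)\ge\rho G^*$. In this instance $C$ has no quasiconvex extension to $\mathbb R_+^2$.*

*Proof.* (a) If the types are disjoint, the items of $K$ share one demand process. Then (4) gives $\mathsf EB^K=f(\min_{i\in K}s_i)$ with $f$ nonincreasing and convex. Let $a'$ and $a''$ be these minima at $\boldsymbol s'$ and $\boldsymbol s''$. The minima at the two midpoints are at least $\lceil(a'+a'')/2\rceil$ and $\lfloor(a'+a'')/2\rfloor$, so (2) follows.

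Otherwise there are types $K,K'$ and items $i\in K\cap K'$ and $j\in K\setminus K'$. We use the four points of Bolandnazar et al. (2015) in the coordinates $(s_i,s_j)$, with all other levels equal to $\lceil L\rceil$. Inequality (2) requires $\sum_J\lambda^J\tilde b^J\Delta_J\le0$, where

$$\Delta_J=\mathsf E[\tau_J(0,0)+\tau_J(2,1)-\tau_J(1,1)-\tau_J(1,0)].$$

If $i\notin J$, then $\Delta_J=0$. If $i\in J$, we let $L\to\infty$ and use dominated convergence. For $j\notin J$ the limit is $\mathsf E[T_i(2)-2T_i(1)]=0$. For $j\in J$, which includes $J=K$, it is

$$\mathsf E\big[\min\{T_i(2),T_j(1)\}-\min\{T_i(1),T_j(1)\}\big].$$

This is positive because the most recent order can be of type $K'$. Hence (2) fails for all large $L$.

(b) Take types $\{1,2\}$ and $\{1\}$, unit rates, unit holding costs, backorder costs $1/(4r)$, and an integer $L$. Then $G(\boldsymbol 0)=L/(2r)$. For any other $\boldsymbol s$ in the box, (3), (4) and $\tau_K\le T_1$ give

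$$G(\boldsymbol s)\ge\frac{L-r/2}{2r}+\mathsf E|\mathrm{Bin}(s_1,\tfrac12)-s_2|\ge G(\boldsymbol 0)-\frac14+\frac12 .$$

At $(2L,L)$ both $T_i$ have mean $L$ and variance at most $L$. Each of the five terms of (3) is then at most $\mathsf E|T_1-L|+\mathsf E|T_2-L|\le2\sqrt L$. Thus $G(\boldsymbol 0)/G(2L,L)\ge\sqrt L/(20r)\ge\rho$ for large $L$. The point $(2,1)$ lies on the segment from $\boldsymbol 0$ to $(2L,L)$ and costs more than either end. □

## 3 A Hard Instance

**Theorem 3.1.** *For rational data written in binary, it is NP-hard to find a minimizer of $C$, or even a vector $\boldsymbol s$ with $G(\boldsymbol s)\le(1+1/\Lambda)G^*$. This holds even if $L=1$, all $h_i=1$, all $b^K$ are equal, every order type has at most two items, and one item belongs to every type.*

Once the level of the common item is fixed, each other item faces almost a newsvendor problem with binomial demand. Integrality adds a small periodic term to its optimal cost. We use these terms to encode a simultaneous Diophantine approximation problem. Encoding satisfiability by residues is classical, and the hardness of such approximation problems goes back to Lagarias (1985). Cohen-Hillel and Yedidsion (2018) give a number-theoretic hardness proof for a different, deterministic inventory problem.

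### 3.1 From Satisfiability to a Periodic Function

An instance of *positive one-in-three satisfiability* has $r$ variables with values in $\{0,1\}$ and a set of three-element clauses. A *solution* sets exactly one variable of each clause to 1. Deciding whether a solution exists is NP-complete (Garey and Johnson 1979, Problem LO4). By adding unused variables we may assume that $r$ exceeds any fixed constant.

Put $q=1+r^3r!$ and $q_j=q+j\,r!$ for $1\le j\le r$, and let $Q=\prod_jq_j$. The $q_j$ are pairwise coprime, since a prime dividing $q_j-q_k$ with $j\ne k$ is at most $r$, while $q_j\equiv1\pmod{r!}$. Also $q\le q_j\le(1+r^{-2})q$.

Form a list of pairs $(\alpha_i,c_i)$ consisting of

- the pair $(1,0)$;
- the pair $(1/q_j,\,1/(2q_j))$ for each variable $j$;
- the pair $(1/q_j+1/q_k+1/q_l,\,1/q)$ for each clause $\{j,k,l\}$.

With $\|\cdot\|$ denoting distance to the nearest integer, define

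$$\Psi(y)=\sum_i\alpha_i^{-1/2}\|\alpha_iy-c_i\|^2,\qquad\Psi_0=\frac14\sum_jq_j^{-3/2}.$$

The function $\Psi$ has period $Q$.

**Lemma 3.2.** *(i) If a solution exists, then some integer $y^*$ has $\Psi(y^*)\le\Psi_0+q^{-3/2}/r$.*

*(ii) If $y\in\mathbb R$ has $\Psi(y)\le\Psi_0+q^{-3/2}/3$, then the residues modulo $q_1,\dots,q_r$ of the integer nearest to $y$ form a solution.*

*Proof.* (i) By the Chinese Remainder Theorem, choose $y^*$ whose residues are the solution. The first term vanishes and the variable terms sum to $\Psi_0$. Each of the at most $r^3$ clause terms is at most $q^{1/2}(r^{-2}/q)^2$.

(ii) Write $y=y_0+e$, where $y_0$ is the nearest integer. The first term gives $e^2\le rq^{-3/2}$, so $r|e|=o(1)$ as $r\to\infty$. The term of variable $j$ is $q_j^{-3/2}\operatorname{dist}(y-\frac12,q_j\mathbb Z)^2$. This distance is at least $\frac12-|e|$, and it is at least $\frac32-|e|$ unless $y_0\equiv0$ or $1\pmod{q_j}$. Hence the variable terms sum to at least $\Psi_0-o(q^{-3/2})$, and a residue outside $\{0,1\}$ would add $(2-o(1))q^{-3/2}$ to this bound. So all residues are 0 or 1.

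A clause with $t$ residues equal to 1 has $\alpha_iy-c_i\equiv(t-1+o(1))/q\pmod1$ and $\alpha_i\le3/q$. If $t\ne1$, its term is at least $(3^{-1/2}-o(1))q^{-3/2}$, which is again too large. □

### 3.2 The Binomial Newsvendor

Let $\psi(\theta)=1-p+pe^{\mathrm i\theta}$ and

$$A_p(x)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-|\psi(\theta)|^x}{1-\cos\theta}\,d\theta .$$

This function is nondecreasing and concave in $x$.

**Lemma 3.3.** *Let $X\sim\mathrm{Bin}(x,p)$ with $p\le1/4$ and $\sigma^2=xp(1-p)\ge1$. If $k$ is an integer and $d=xp-k$ satisfies $|d|\le3$, then*

$$\mathsf E|X-k|=A_p(x)+\frac{(d-1/6)^2+1/18}{\sigma\sqrt{2\pi}}+O\Big(\frac{p+\sigma^{-2}}{\sigma}\Big).$$

*Proof.* Fejér's identity states that $|a|=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos a\theta}{1-\cos\theta}d\theta$ for integers $a$. With $\varphi=x\arg\psi-k\theta$, it gives

$$\mathsf E|X-k|-A_p(x)=\frac1{2\pi}\int_{-\pi}^\pi|\psi|^x\,\frac{1-\cos\varphi}{1-\cos\theta}\,d\theta.$$

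The first five derivatives of $\log\psi$ are $O(p)$, and the third cumulant of $X$ is $(1-2p)\sigma^2$. With $\zeta=\sigma\theta$, Taylor's theorem gives

$$x\log|\psi|=-\frac{\zeta^2}2+O\Big(\frac{\zeta^4}{\sigma^2}\Big),\qquad\frac\varphi\theta=d-\frac{\zeta^2}6+O\Big(p\zeta^2+\frac{\zeta^4}{\sigma^2}\Big).$$

From $|\psi|^2=1-2p(1-p)(1-\cos\theta)$ we get $|\psi|^x\le e^{-2\zeta^2/\pi^2}$. Also $(1-\cos\varphi)/(1-\cos\theta)=(\varphi/\theta)^2(1+O(\theta^2+\varphi^2))$.

The integrand therefore differs from $e^{-\zeta^2/2}(d-\zeta^2/6)^2$ by at most $(p+\sigma^{-2})e^{-2\zeta^2/\pi^2}$ times a fixed polynomial in $|\zeta|$. Extending the integral of the main term to the real line changes it by $O(\sigma^{-3})$. Finally, for a standard normal $\xi$ we have $\mathsf E(d-\xi^2/6)^2=(d-1/6)^2+1/18$. □

### 3.3 The Reduction

*Proof of Theorem 3.1.* Let $M=Q^c$ for a large absolute integer constant $c$. The notation $\tilde O$ hides a polynomial in $Q$ and $\log M$ that does not depend on $c$.

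The system has a common item 0 and one item $i$ for each pair $(\alpha_i,c_i)$. Its types are $\{0\}$ and the sets $\{0,i\}$. Put $L=1$, set all holding costs to 1 and all backorder costs to $\beta=M^{-7}$, and let

$$\lambda^{\{0,i\}}=\lambda_i=\alpha_iM^8+\tfrac16-c_i,\qquad\lambda^{\{0\}}=M^{12}-\sum_{i\ge1}\lambda_i .$$

The instance has size polynomial in $r$. We have $\Lambda=M^{12}$ and $p_i:=\lambda_i/\Lambda=\tilde O(M^{-4})$.

*The cost.* Write $x=s_0$, let $\Pi$ be Poisson with mean $\Lambda$, and put

$$I(x)=\mathsf E(x-\Pi)^+,\qquad H(x)=\beta\,\mathsf E(\Pi-x)^++\Big(1-\sum_{i\ge1}p_i\Big)I(x).$$

For type $\{0\}$, the bracket in (3) is $\beta(1-T_0)^++(T_0-1)^+$. For type $\{0,i\}$ it is

$$\beta(1-T_0)^++\beta(\min\{T_0,1\}-T_i)^++|T_0-T_i|+2(\min\{T_0,T_i\}-1)^+ .$$

This differs from $\beta(1-T_0)^++\beta(T_0-T_i)^++|T_0-T_i|$ by at most $2(T_0-1)^+$. By (4) we get $G(\boldsymbol s)\ge H(x)$ and

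$$G(\boldsymbol s)=H(x)+\sum_{i\ge1}f_i(x,s_i)+\tilde O(M^{-4})I(x),\tag{5}$$

where $f_i(x,k)=(1+\frac\beta2)\mathsf E|\mathrm{Bin}(x,p_i)-k|+\frac\beta2(xp_i-k)$ is convex in $k$.

Suppose that $|x-\Lambda|=\tilde O(M^{11})$, and put $y=x/M^4$. Then

$$xp_i-\tfrac16=\alpha_iy-c_i+\tilde O(M^{-1}),\qquad xp_i(1-p_i)=\alpha_iM^8\big(1+\tilde O(M^{-1})\big).$$

Let $k_i$ be an integer nearest to $\alpha_iy-c_i$. For $|k-k_i|\le2$, Lemma 3.3 gives

$$f_i(x,k)=\Big(1+\frac\beta2\Big)A_{p_i}(x)+\frac{(\alpha_iy-c_i-k)^2+1/18}{M^4\sqrt{2\pi\alpha_i}}+\tilde O(M^{-5}).$$

The values at $k_i\pm2$ exceed the value at $k_i$, so by convexity the minimum over all $k$ lies in this range. Let $V(x)$ be the minimum of $G$ subject to $s_0=x$. Then

$$V(x)=H(x)+A(x)+\frac{\Psi(x/M^4)+\kappa}{M^4\sqrt{2\pi}}+\tilde O\big(M^{-5}+M^{-4}I(x)\big),\tag{6}$$

where $A=(1+\beta/2)\sum_iA_{p_i}$ is nondecreasing and concave, and $\kappa=\frac1{18}\sum_i\alpha_i^{-1/2}$.

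*The location of good vectors.* Put $w=\lceil M^6\log M\rceil$ and $x_1=\Lambda-w$. The probability $\Pr(\Pi\le x_1)\le e^{-w^2/(2\Lambda)}$ decays faster than any power of $M$. Hence $H(x_1)=\tilde O(M^{-1})$. Taking $s_i$ nearest to $x_1p_i$ in (5) gives $G^*=\tilde O(M^4)$.

From now on let $G(\boldsymbol s)\le(1+1/\Lambda)G^*$ and $x=s_0$. Then

$$V(x)\le G^*+\tilde O(M^{-8}).\tag{7}$$

Since $G(\boldsymbol s)\ge H(x)\ge\max\{\beta(\Lambda-x),(x-\Lambda)/2\}$, we have $|x-\Lambda|=\tilde O(M^{11})$, and (6) applies.

We claim that $I(x)=\tilde O(M^{-1})$. This is clear if $x\le x_1$. Otherwise, compare $V(x)$ with $V(x_1)\ge G^*$ using (6), (7) and $A(x)\ge A(x_1)$. The result is $H(x)-\tilde O(M^{-4})I(x)\le\tilde O(M^{-1})$, and the claim follows from $H\ge I/2$.

Next let $P=QM^4$. We claim that

$$\Pr(\Pi=k)=\tilde O(M^{-13})\quad\text{for all }k\le x+P.\tag{8}$$

Again this is clear for $k\le x_1$. For $k>x_1$, put $l=\lfloor M^6/\log M\rfloor$, so that $P\le l\le w/3$. Every integer $k'\in[k-3l,k-2l]$ has $x-k'\ge l$ and

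$$\Pr(\Pi=k')\ge(1-2w/\Lambda)^{3l}\Pr(\Pi=k)=\Omega(\Pr(\Pi=k)).$$

Thus $I(x)=\Omega(l^2\Pr(\Pi=k))$, which proves (8).

*Decoding.* Suppose that a solution exists, and take $y^*$ from Lemma 3.2(i). Choose two consecutive integers congruent to $M^4y^*$ modulo $P$ that enclose $x$. Let $x'$ be the random variable with mean $x$ supported on them.

The second differences of $H$ and $I$ at $k$ are at most $2\Pr(\Pi=k)$. So (8) gives $\mathsf EH(x')\le H(x)+\tilde O(M^{-5})$ and $\mathsf EI(x')=\tilde O(M^{-1})$. Concavity gives $\mathsf EA(x')\le A(x)$, and periodicity gives $\Psi(x'/M^4)=\Psi(y^*)$. Since $\mathsf EV(x')\ge G^*$, (6) and (7) yield

$$\Psi(x/M^4)\le\Psi(y^*)+\tilde O(M^{-1})\le\Psi_0+q^{-3/2}/3$$

when $c$ is large. By Lemma 3.2(ii), the residues of the integer nearest to $s_0/M^4$ form a solution. Computing and checking these residues therefore decides whether a solution exists. □

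## 4 An Algorithm

**Theorem 4.1.** *There is a randomized algorithm with the following property. Given a list of order types, positive rational data $\lambda^K,b^K,h_i,L$ in binary, and $\varepsilon\in(0,1)$, it returns $\boldsymbol s\in\mathbb Z_+^m$ such that $G(\boldsymbol s)\le(1+\varepsilon)G^*$ with probability at least $3/4$. Its running time is polynomial in the input length and $1/\varepsilon$. It needs no oracle for $C$.*

We replace the demand paths by polynomially many weighted line segments. The resulting cost is submodular, and it is convex on each box of a coarse grid, so it can be minimized exactly. The main work is to keep the *relative* error small when cost ratios are exponentially large or when rounding by one unit matters.

Let $\ell\ge m,n$ be the input length. For a large absolute constant $c$, put

$$z=\lceil c(\ell+1/\varepsilon)\rceil,\qquad\delta=z^{-12},\qquad S=2z^{13}.$$

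We call a quantity *negligible* if its absolute value is $2^{-\Omega(z^2)}$.

By (3), $G\ge\lambda^K\min\{b^K,h_i\}\mathsf E|T_i-L|$ whenever $i\in K$. Either $T_i=0$ or $T_i$ has density at most $\lambda_i$, so $\mathsf E|T_i-L|\ge\min\{L,1/(4\lambda_i)\}$. Hence $G^*\ge2^{-O(\ell)}$.

Also $G(\boldsymbol s)\ge h_i(s_i-\lambda_iL)$ and $G(\boldsymbol 0)=L\sum_K\lambda^Kb^K$. So every minimizer lies in

$$\mathcal D=\big(\{0,1,\dots,S\}\cup[S,U]\big)^m,\qquad U=S+\big\lceil\max_i(\lambda_iL+G(\boldsymbol 0)/h_i)\big\rceil .$$

Levels above $S$ are allowed to be real. We extend $G$ to $\mathcal D$ by threshold rounding, as in Lovász (1983):

$$\bar G(\boldsymbol s)=\int_0^1G(\lceil\boldsymbol s-u\boldsymbol 1\rceil)\,du\ \ge G^*.$$

Introduce a dummy item $*$, belonging to no type, with $s_*=1$ and $N_*(t)=\mathbb 1\{t\ge L\}$. Put $K^+=K\cup\{*\}$, $c_{K,*}=\lambda^Kb^K$, and $c_{K,i}=\lambda^Kh_i$ for $i\in K$. Then (3) becomes

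$$G(\boldsymbol s)=\sum_K\sum_{i\in K^+}c_{K,i}\int_0^\infty\Pr\big(N_i(t)<s_i,\ N_j(t)\ge s_j\text{ for some }j\in K^+\big)\,dt.\tag{9}$$

Let $t_k=L(1+\delta)^k$ for $|k|\le k_0=z/\delta$. Then $t_{-k_0}\le2^{-z}L$ and $2^zL\le t_{k_0}\le e^zL$. For levels at most $U$, the part of an integral in (9) beyond $t_{k_0}$ is at most $\mathsf E[T_i(U)^2]/t_{k_0}$, and it is zero for $i=*$. Restricting (9) to $[t_{-k_0},t_{k_0}]$ therefore changes it by at most $z^{O(1)}2^{O(\ell)-z}\le G^*/z$. On this interval, negligible errors in the integrands also change (9) by at most $G^*/z$.

### 4.1 From Poisson Paths to Line Segments

Write $p(y;\mu)$ for the Poisson probabilities. Let $R(0)=\{0\}$, and for $\mu>0$ let

$$R(\mu)=\{y\in\mathbb Z_+:|y-\mu|\le z\sqrt\mu+z^2\}.$$

By Bernstein's inequality, the Poisson mass outside $R(\mu)$ is at most $2e^{-z^2/4}$. For $\mu\ge1/\delta$ and $|y-\mu|=O(z\sqrt\mu)$, Stirling's formula gives

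$$\log p(y;\mu)=-\tfrac12\log(2\pi\mu)-\frac{(y-\mu)^2}{2\mu}+O(z^{-3}).\tag{10}$$

Fix a time interval $[t_k,t_{k+1})$. Let $Z=(Z_K)$ be the order counts at time $t_k$. They are independent Poisson variables with means $\mu_K=\lambda^Kt_k$. Abbreviate $N_j(t_k)$ to $N_j$.

A type is *heavy* if $\mu_K\ge1/\delta$, and an item is *heavy* if it belongs to a heavy type. All other types and items, including $*$, are *light*. A light item has $N_j<S$ except with negligible probability. We write $A\approx B$ if $A=(1+O(z^{-2}))B$ up to a negligible additive term.

**Lemma 4.2.** *For $\theta\in[0,1]$, let $Z^\theta$ be the order counts at time $(1+\theta\delta)t_k$. Let $d$ be an integer vector with $d_K=0$ for light $K$ and $d_K=\theta\delta\mu_K+O(z)$ for heavy $K$. Then $\Pr(Z^\theta\in\mathcal E)\approx\Pr(Z+d\in\mathcal E)$ for every set $\mathcal E$.*

*Proof.* Except with negligible probability, both $Z$ and $Z^\theta-d$ lie in the box $|y_K-\mu_K|\le2(z\sqrt{\mu_K}+z^2)$. On this box,

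$$\log p\big(y_K+d_K;(1+\theta\delta)\mu_K\big)-\log p(y_K;\mu_K)=O(z^{-3}).$$

For heavy $K$ this follows from (10). For light $K$ the difference is $y_K\log(1+\theta\delta)-\theta\delta\mu_K=O(\delta|y_K-\mu_K|+\delta^2y_K)$. Now sum over the $n\le z$ types. □

Let $u$ be uniform on $[0,1)$ and independent of $Z$. Define a random segment $X+\theta v$, $0\le\theta\le1$, by

$$X_j=N_j+u\,\mathbb 1\{j\text{ is heavy}\},\qquad v_j=\delta\sum_{K\ni j,\ K\text{ heavy}}\mu_K .$$

Thus $v_j\ge1$ for heavy items and $v_j=0$ for light ones. Let $\phi_j(s_j)$ be the length of $\{\theta\in[0,1]:X_j+\theta v_j<s_j\}$. For a term $(K,i)$ of (9), put

$$F(\boldsymbol s)=F_{k,K,i}(\boldsymbol s)=\phi_i(s_i)-\min_{j\in K^+}\phi_j(s_j).$$

This is the length of the set of $\theta$ at which the segment satisfies the event in (9). Define

$$\tilde G(\boldsymbol s)=\sum_{k=-k_0}^{k_0-1}\delta t_k\sum_K\sum_{i\in K^+}c_{K,i}\,\mathsf EF_{k,K,i}(\boldsymbol s).\tag{11}$$

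**Lemma 4.3.** *$\tilde G=(1+O(1/z))\bar G$ uniformly on $\mathcal D$.*

*Proof.* Fix $k,K,i$ and $\theta\in[0,1)$. For an integer vector $a$ with $a_*=1$, let

$$P(a)=\Pr(N_i<a_i,\ N_j\ge a_j\text{ for some }j\in K^+).$$

Apply Lemma 4.2 with $d_K=\lfloor\theta\delta\mu_K\rfloor$ for heavy $K$. It shows that the integrand of $\bar G$ at time $(1+\theta\delta)t_k$ is $\approx\mathsf EP(a)$, where $u'$ is uniform on $[0,1)$ and

$$a_j=\lceil s_j-u'\rceil-\sum_{K\ni j}d_K .$$

The corresponding integrand of $\tilde G$ is $\mathsf EP(a')$. Here $a'_j=\lceil s_j-u-\theta v_j\rceil$ for heavy $j$, and $a'_j=\lceil s_j\rceil$ for light $j$. Couple the two uniform variables by $u'\equiv u+\theta v_i\pmod1$. It suffices to show that $P(a')=(1+O(1/z))P(a)$ up to a negligible term.

For light $j$, either $a_j=a'_j$ or both are at least $S$. At negligible cost we may assume $a'_j=a_j$. For heavy $j$ we have $|a_j-a'_j|\le n+2$.

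Call $j$ a *twin* of $i$ if both belong to exactly the same heavy types. By the coupling, $a'_j-a_j$ has the same value $e$ at all twins of $i$, including $i$ itself. If $i$ is heavy, choose a heavy type $H\ni i$, and obtain $a''$ from $a'$ by subtracting $e$ on $H$. Lemma 4.2 with $\theta=0$ gives $P(a')\approx P(a'')$. If $i$ is light, put $a''=a'$. In both cases $a''$ agrees with $a$ on twins and on light items, and elsewhere it differs by at most $\omega=2n+4$.

Let $j\in K$ be heavy and not a twin. We can raise $N_j$ by $\omega$ and keep $N_i$ fixed by shifting at most two heavy counts by $\pm\omega$. Indeed, if some heavy type contains $j$ but not $i$, we raise its count. Otherwise one heavy type contains both items and another contains $i$ but not $j$, and we raise the first and lower the second.

Writing $E_j(y)=\{N_i<a_i,\ N_j\ge y\}$, Lemma 4.2 now gives

$$\Pr E_j(a_j-\omega)\approx\Pr E_j(a_j)\approx\Pr E_j(a_j+\omega).$$

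These events are nested, and $\Pr E_j(a_j)\le P(a)$. So the symmetric difference of $E_j(a_j)$ and $E_j(a''_j)$ has probability $O(z^{-2})P(a)$ plus a negligible term. The events defining $P(a)$ and $P(a'')$ are $\bigcup_jE_j(a_j)$ and $\bigcup_jE_j(a''_j)$. Summing over at most $z$ items completes the proof. □

### 4.2 Sampling the Segments

Rare events can dominate (11), so we use importance sampling. We follow the sensitivity method of Langberg and Schulman (2010), which bounds every weighted sample by a multiple of the mean being estimated.

Keep $k$ fixed. An ordered pair $(i,j)$ of distinct elements of $\mathcal I\cup\{*\}$ splits the types into four *groups*: those containing (1) $i$ but not $j$, (2) $j$ but not $i$, (3) both, and (4) neither. Let $Y_g$ be the total of the $Z_K$ in group $g$, and let $\nu_g$ be its mean. Call $Z$ *typical* if $Y_g\in R(\nu_g)$ for every pair and every group. The probability that $Z$ is atypical is negligible. If $Z$ is typical, every light item has $N_j<S$, as the pair $(j,*)$ shows.

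To draw one sample, choose a pair uniformly, and choose its four totals independently and uniformly from the sets $R(\nu_g)$. Split each total multinomially in proportion to the $\mu_K$, and draw $u$. Give an atypical sample weight $w=0$. For a typical one, let $w$ be the harmonic mean, over all pairs, of

$$w_{ij}=\prod_{g=1}^4|R(\nu_g)|\,p(Y_g;\nu_g).$$

On typical samples, $w$ is the likelihood ratio of the Poisson law to the sampling law. So $wF(\boldsymbol s)$ has mean $\mathsf E[F(\boldsymbol s);Z\text{ typical}]$, where $\mathsf E$ still refers to the Poisson law. We have $w\le m(m+1)w_{ij}$ for every pair. Each factor of $w_{ij}$ is $O(z^2)$, so $w\le z^{O(1)}$.

**Lemma 4.4.** *For every sample, every term $(K,i)$ and every $\boldsymbol s\in\mathcal D$, we have $wF(\boldsymbol s)\le z^{O(1)}\,\mathsf EF(\boldsymbol s)$.*

*Proof.* Take a typical sample with $F>0$, and choose $j$ attaining the minimum in its definition. Let $f=(\phi_i-\phi_j)^+$. Then $f\le F$ everywhere, with equality at this sample. The function $f$ depends only on $u$ and the first three totals of the pair $(i,j)$. It is the length of

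$$J=\{\theta\in[0,1]:X_i+\theta v_i<s_i,\ X_j+\theta v_j\ge s_j\}.$$

Let $(y_1,y_2,y_3,u)$ be the sampled values. We construct a set of points $(y',u')$ whose measure (counting times Lebesgue) is at least $z^{-O(1)}\prod_{g\le3}|R(\nu_g)|$, and on which

$$f(y',u')\ge f(y,u)/2,\qquad p(y'_g;\nu_g)=\Omega(p(y_g;\nu_g))\quad(g\le3).$$

Integrating over this set gives $w_{ij}f(y,u)\le z^{O(1)}\mathsf Ef$, which proves the lemma.

Call a group *heavy* if it contains a heavy type, and let $\gamma_g$ be the sum of $\delta\mu_K$ over its heavy types. Then $v_i=\gamma_1+\gamma_3$ and $v_j=\gamma_2+\gamma_3$. A group that is not heavy has $|R(\nu_g)|\le S$, and for it we keep $y'_g=y_g$. For a heavy group put $r_g=\sqrt{\nu_g}/z\ge z^5$. Then

$$|R(\nu_g)|=O(z^2r_g),\qquad\delta\nu_g/n\le\gamma_g\le\delta\nu_g .$$

By (10), changing $y_g$ by at most $r_g$ changes its probability by a bounded factor.

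If group 1 is heavy, let $y_1-y'_1$ range over $[r_1/2,r_1]$. If group 2 is heavy, let $y'_2-y_2$ range over $[r_2/2,r_2]$. It remains to specify $D=(y'_3+u')-(y_3+u)$.

*Case 1: group 3 is not heavy.* Let $u'$ be arbitrary, so that $|D|<1$. If $i$ is heavy, then group 1 is heavy and $X'_i\le X_i$. If $i$ is light, then $X'_i=X_i$. Likewise $X'_j\ge X_j$, so $f$ does not decrease.

*Case 2: group 3 is heavy, and some heavy group $g\in\{1,2\}$ has $\nu_g\ge\nu_3$.* Let $D$ range over $[0,r_3/2]$ if $g=1$, and over $[-r_3/2,0]$ if $g=2$. Again $X'_i\le X_i$ and $X'_j\ge X_j$.

*Case 3: group 3 is heavy, and every heavy group $g\in\{1,2\}$ has $\nu_g<\nu_3$.* Put $D_0=\min\{\gamma_3/2,\,r_3/(2n)\}\ge z^{-O(1)}r_3$. Let $D$ range over $[0,D_0]$ if at least half of $J$ lies in $[\frac12,1]$, and over $[-D_0,0]$ otherwise. With $\tau=D/\gamma_3$ we have $|\tau|\le\frac12$, and for heavy $g\in\{1,2\}$,

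$$|\tau|\gamma_g\le\frac{r_3\nu_g}{2\nu_3}\le\frac{r_g}2 .$$

Hence $X'_i\le X_i+\tau v_i$ and $X'_j\ge X_j+\tau v_j$. The new interval therefore contains $(J-\tau)\cap[0,1]$, whose length is at least half that of $J$.

In Cases 2 and 3, the measure of the pairs $(y'_3,u')$ equals the length of the range of $D$, and $|y'_3-y_3|\le r_3$. So in all cases the set has the required properties. □

For each $k$, draw $z^{O(1)}$ independent samples. Let $\hat G$ be (11) with each $\mathsf EF$ replaced by the sample average of $wF$.

**Lemma 4.5.** *A function $\hat G$ of this form with rational data can be constructed in polynomial time so that, with probability at least $3/4$, $\hat G=(1+O(1/z))\bar G$ throughout $\mathcal D$.*

*Proof.* By Lemma 4.4 and Hoeffding's inequality, $z^{O(1)}$ samples bring any one average within $\mathsf EF(\boldsymbol s)/z$ of its mean, except with probability $2e^{-z^4}$. Take a union bound over all $k,K,i$ and the $2^{O(z^3)}$ points of $\mathcal D$ whose coordinates are multiples of $2^{-z^2}$.

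For typical $Z$, every $\phi_j$ is 1-Lipschitz on $[S,U]$: its slope is at most $1/v_j$ if $j$ is heavy, and it is constant if $j$ is light. So the estimates extend to all of $\mathcal D$ with negligible error. Omitting atypical $Z$ also has a negligible effect, and Lemma 4.3 gives the stated bound.

It remains to consider finite precision. Truncating $u$ to $z^2$ bits has a negligible effect. All terms are nonnegative, so the weights need only relative accuracy $O(1/z)$. Formula (10) supplies this for heavy groups. For other groups the means and totals are at most $S$, and we compute directly.

Each multinomial split is a sequence of binomial draws. A binomial law of variance $\sigma^2$ is within total variation distance $O(1/\sigma)$ of the rounded normal law with the same mean and variance (Chen et al. 2011, Chapter 7). We use that law when $\sigma$ exceeds a large fixed power of $z$. Otherwise we tabulate the polynomially many relevant probabilities from their consecutive ratios. With polynomial precision in all draws, the total variation error of the whole sample is below $1/8$. □

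### 4.3 From Line Segments to Submodular Function Minimization

We use the following result (Bolandnazar et al. 2015, Section 3.1; Schrijver 2000, Section 6). A lattice submodular function on $\{1,\dots,N\}^m$, given by an evaluation oracle, can be minimized in time polynomial in $m$ and $N$. We combine it with the observation of Topkis (1978) that partial minimization preserves submodularity. The algorithm is as follows.

**Step 0:** Compute $z$, $U$ and the times $t_k$. Construct $\hat G$ as in Lemma 4.5, dropping samples of weight zero.

**Step 1:** Cut $[S,U]$ at all sampled values $X_j$ and $X_j+v_j$ that it contains. List the singletons $\{0\},\dots,\{S-1\}$ and the resulting closed intervals in increasing order as $I_1,\dots,I_N$.

**Step 2:** For $\boldsymbol a\in\{1,\dots,N\}^m$ let $\Phi(\boldsymbol a)=\min\{\hat G(\boldsymbol s):s_i\in I_{a_i}\text{ for all }i\}$. Minimize $\Phi$ by SFM, and let $\hat{\boldsymbol s}$ attain the optimal value.

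**Step 3:** Among the at most $m+1$ vectors $\lceil\hat{\boldsymbol s}-u\boldsymbol 1\rceil$ with $0\le u<1$, output one with the least value of $\hat G$.

*Proof of Theorem 4.1.* The function $\hat G$ is a nonnegative combination of polynomially many terms $\phi_i(s_i)-\min_j\phi_j(s_j)$, and every $\phi_j$ is nondecreasing. At $\boldsymbol s\wedge\boldsymbol s'$, such a minimum equals the smaller of its values at $\boldsymbol s$ and $\boldsymbol s'$. At $\boldsymbol s\vee\boldsymbol s'$ it is at least the larger. Hence $\hat G$ is submodular.

If $\boldsymbol s$ and $\boldsymbol s'$ lie in the boxes indexed by $\boldsymbol a$ and $\boldsymbol a'$, then their meet and join lie in the boxes indexed by $\boldsymbol a\wedge\boldsymbol a'$ and $\boldsymbol a\vee\boldsymbol a'$. So $\Phi$ is submodular too. Every $\phi_j$ is affine on each listed interval, so evaluating $\Phi$ is a linear program of polynomial size. Since $N=z^{O(1)}$, Step 2 minimizes $\hat G$ over $\mathcal D$ in polynomial time.

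Suppose that the event of Lemma 4.5 occurs, and let $\boldsymbol s^*$ minimize $G$. Then

$$\bar G(\hat{\boldsymbol s})\le(1+O(1/z))\,\hat G(\hat{\boldsymbol s})\le(1+O(1/z))\,\hat G(\boldsymbol s^*)\le(1+O(1/z))\,G^*.$$

Some vector in Step 3 has cost at most $\bar G(\hat{\boldsymbol s})$, and $\hat G=(1+O(1/z))G$ at integer points of $\mathcal D$. The output therefore costs at most $(1+O(1/z))G^*$, which is at most $(1+\varepsilon)G^*$ when $c$ is large. □

## 5 Discussion

Theorems 3.1 and 4.1 complement each other. The hard instances have $\log\Lambda$ polynomial in the size of the formula. So the dependence on $1/\varepsilon$ in Theorem 4.1 cannot be improved to a polynomial in $\log(1/\varepsilon)$ unless NP = RP. The reduction uses exponentially large rates and an exponentially small backorder cost. It establishes weak NP-hardness, which is consistent with the pseudopolynomial algorithm of Bolandnazar et al. (2015).

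The algorithm is a complexity result: its exponents are large, and we have not tried to reduce them. We do not know whether it can be derandomized.

Finally, Theorem 2.1(b) and Theorem 3.1 also apply to Lu and Song's general model with item-dependent random lead times, since it contains the model studied here. Theorem 2.1(a) and Theorem 4.1 are proved only for a common deterministic lead time.

## References

Axsäter, S. (1990). Simple Solution Procedures for a Class of Two-Echelon Inventory Problems. *Operations Research*, 38:64–69.

Bolandnazar, M. (2013). On Properties of the Order-Based Cost Function in Assemble-to-Order Systems. M.Sc. thesis, University of British Columbia.

Bolandnazar, M., Huh, W. T., McCormick, S. T. and Murota, K. (2015). A Note on "Order-Based Cost Optimization in Assemble-to-Order Systems". Technical Report METR 2015–06, University of Tokyo.

Bolandnazar, M., Huh, W. T., McCormick, S. T. and Murota, K. (2019). Error Noted in "Order-Based Cost Optimization in Assemble-to-Order Systems" by Lu and Song (2005). *Operations Research*, 67:163–166.

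Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method*. Springer.

Cohen-Hillel, T. and Yedidsion, L. (2018). The Periodic Joint Replenishment Problem Is Strongly NP-Hard. *Math. of Oper. Res.*, 43:1269–1289.

DeValve, L., Pekeč, S. and Wei, Y. (2020). A Primal-Dual Approach to Analyzing ATO Systems. *Management Science*, 66:5389–5407.

Doğru, M. K., Reiman, M. I. and Wang, Q. (2017). Assemble-to-Order Inventory Management via Stochastic Programming: Chained BOMs and the M-System. *Production and Operations Management*, 26:446–468.

Garey, M. R. and Johnson, D. S. (1979). *Computers and Intractability*. Freeman.

Lagarias, J. C. (1985). The Computational Complexity of Simultaneous Diophantine Approximation Problems. *SIAM J. Comput.*, 14:196–209.

Langberg, M. and Schulman, L. J. (2010). Universal ε-Approximators for Integrals. *Proc. 21st ACM-SIAM Symposium on Discrete Algorithms*, 598–607.

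Lovász, L. (1983). Submodular Functions and Convexity. In *Mathematical Programming: The State of the Art*, 235–257. Springer.

Lu, Y. and Song, J.-S. (2005). Order-Based Cost Optimization in Assemble-to-Order Systems. *Operations Research*, 53:151–169.

Murota, K. (2003). *Discrete Convex Analysis*. SIAM.

Schrijver, A. (2000). A Combinatorial Algorithm Minimizing Submodular Functions in Strongly Polynomial Time. *J. Combin. Theory Ser. B*, 80:346–355.

Topkis, D. M. (1978). Minimizing a Submodular Function on a Lattice. *Operations Research*, 26:305–321.

van Jaarsveld, W. and Scheller-Wolf, A. (2015). Optimization of Industrial-Scale Assemble-to-Order Systems. *INFORMS J. Comput.*, 27:544–560.

Zhao, Y. and Simchi-Levi, D. (2006). Performance Analysis and Evaluation of Assemble-to-Order Systems with Stochastic Sequential Lead Times. *Operations Research*, 54:706–724.

Zipkin, P. (2016). Some Specially Structured Assemble-to-Order Systems. *Operations Research Letters*, 44:136–142.
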